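# FLAT NORMS AND THE LIMITS OF FEASIBILITY CONDITIONS IN NONLINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

Monotone mappings are accretive in the Euclidean norm, and diagonally dominant mappings are accretive in the maximum norm. For continuous mappings, Moré deduced solvability of the complementarity problem from strict feasibility in the first case and from feasibility in the second. We determine how far these theorems extend to other norms. For an absolute norm, strict feasibility suffices for all continuous accretive mappings if and only if $\|v+te_j\|=\|v\|+o(t)$ whenever $v\ne0$ and $v_j=0$. Feasibility suffices if and only if this equation holds for small $t$ with no error term. The same criteria are exact for an arbitrary norm taken together with its coordinate reflections. In every dimension $n\ge3$ we construct a norm for which feasibility suffices, although the least solution cannot be bounded in terms of the feasible point.

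## 1. Introduction

Throughout, $n\ge2$, $(\cdot,\cdot)$ is the standard inner product of $\mathbf R^n$, $e_1,\dots,e_n$ are the coordinate vectors, and $e$ is their sum. Inequalities, absolute values $|x|$ and positive parts $x_+$ are taken componentwise. For $F:\mathbf R^n_+\to\mathbf R^n$ with components $f_i$, a solution of the nonlinear complementarity problem is a vector $x^*$ with

$$x^*\ge0,\qquad Fx^*\ge0,\qquad (x^*,Fx^*)=0. \tag{1}$$

The problem is *feasible* if $Fu\ge0$ for some $u\ge0$, and *strictly feasible* if $Fu>0$ for some $u\ge0$.

Moré [10] proved two similar existence theorems for continuous $F$. If $F$ is monotone, then strict feasibility implies solvability [10, Theorem 3.2]. If $F$ is diagonally dominant, meaning that $(x_k-y_k)[f_k(x)-f_k(y)]\ge0$ whenever $|x_k-y_k|=\|x-y\|_\infty$, then feasibility is enough [10, Theorem 3.4]. He left open whether it is also enough for monotone mappings, and Megiddo [8] showed that it is not. The first theorem has since been extended to wider classes, still under strict feasibility [6,13]. It is also related to results on the ranges of sums of monotone and accretive operators [3,11], which describe those ranges up to their boundaries.

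The two classes come from a single definition. Given a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$, let

$$J(x)=\{w:\|w\|_*=1,\ (w,x)=\|x\|\}$$

be its subdifferential at $x\ne0$. The mapping $F$ is *accretive* [4,7] if, for all $x\ne y$ in $\mathbf R^n_+$,

$$(w,Fx-Fy)\ge0\quad\text{for each } w\in J(x-y). \tag{2}$$

The Euclidean norm gives the monotone mappings, and the maximum norm gives the diagonally dominant ones. Our purpose is to find the norms for which each of Moré's theorems remains true, and to give counterexamples for the others.

Section 2 treats strict feasibility. The criterion is that the partial derivative of the norm with respect to a zero component vanish. We show that this is also the criterion for Eaves' linear theorem [5] to apply to all accretive matrices.

Section 3 contains the main result. The criterion for feasibility to suffice is that the norm be locally constant as a function of each zero component. In Section 4 we show that a bound on a solution in terms of the feasible point corresponds to a uniform version of this condition. An example shows that the two versions differ when $n\ge3$, and that the main result cannot be obtained, as Moré's theorems are, by using (2) only with $y$ equal to the feasible point.

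One restriction should be kept in mind. A *reflection* of a norm is a norm $x\mapsto\|\Sigma x\|$, where $\Sigma$ is diagonal with entries $\pm1$. Passing to a reflection amounts to posing (1) on another orthant. Our sufficient conditions apply to arbitrary norms, but their necessity is proved for a norm taken together with its reflections. A norm is *absolute* if it equals all its reflections, and for such norms this distinction disappears.

## 2. Strict feasibility

We shall use two published results. The first is due to Moré [9], and appears as Theorem 2.5 of [10].

**Theorem 2.1.** *Let $F$ be continuous on $\mathbf R^n_+$, and let $u\ge0$ and $r>\|u\|_\infty$. Suppose that*

$$\max_i\,(x_i-u_i)f_i(x)>0 \tag{3}$$

*for every $x\ge0$ with $\|x\|_\infty=r$. Then some solution of (1) satisfies $\|x^*\|_\infty\le r$.*

The second is due to Eaves [5], and appears as Theorem 3.1 of [10].

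**Theorem 2.2.** *Every feasible problem with $Fx=Ax-z$ is solvable if the matrix $A$ has the following properties.*

(a) *If $x\ge0$ and $x\ne0$, then $x_k>0$ and $(Ax)_k\ge0$ for some $k$.*

(b) *If $x\ge0$, $x\ne0$, $Ax\ge0$ and $(x,Ax)=0$, then $(D_1A+A^TD_2)x=0$ for some nonnegative diagonal matrices $D_1,D_2$ with $D_2x\ne0$.*

Accretivity is often defined by requiring (2) for just one $w\in J(x-y)$. For continuous $F$ this makes no difference. The set $J(d)$ is the convex hull of the limits of gradients of the norm at points tending to $d$ [12, Theorem 25.6]. Thus the weaker requirement gives (2) for $x,y>0$, and then for $x,y\ge0$ by translation and continuity.

**Definition 2.3.** A norm is *smooth at zeros* if $\|v+te_j\|=\|v\|+o(t)$ as $t\to0$ whenever $v\ne0$ and $v_j=0$.

Since $J(v)$ is the subdifferential, an equivalent condition is that $w_j=0$ whenever $w\in J(v)$ and $v_j=0$.

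**Lemma 2.4.** *Assume that the norm is smooth at zeros, and let $x\ne0$. Then $\|x-x_je_j\|\le\|x\|$ for each $j$, and every $w\in J(x)$ has the form $w=Dx$ with $D$ nonnegative and diagonal.*

**Proof.** Put $v=x-x_je_j$. The convex function $t\mapsto\|v+te_j\|$ is least at $t=0$, since either $v=0$ or its derivative vanishes there. Hence $\|v\|\le\|x\|$, and

$$w_jx_j=\|x\|-(w,v)\ge\|x\|-\|v\|\ge0.$$

Since also $w_j=0$ when $x_j=0$, the result follows.

In particular, for such a norm and an accretive $F$, inequality (3) holds at $x\ge0$ as soon as $(w,Fu)>0$ for some $w\in J(x-u)$.

Our counterexamples have the form $Fx=x-Tx$. Such a mapping is accretive if $T$ is nonexpansive, that is, if $\|Tx-Ty\|\le\|x-y\|$. For any $T$, the solutions of (1) are those of

$$x=(Tx)_+. \tag{4}$$

**Example 2.5.** Suppose that the norm is not smooth at zeros. After a reflection, there are a unit vector $v\ge0$, an index $j$ and a $w\in J(v)$ with $v_j=0$ and $w_j<0$. The affine mapping

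$$Fx=x-[(w,x)+1]\,v$$

is accretive. If $u=e+\mu e_j$ with $\mu$ large, then $Fu\ge u>0$. However, (4) forces $x=tv$ with $t\ge0$ and $t=t+1$, so there is no solution.

**Theorem 2.6.** *For any norm on $\mathbf R^n$ the following are equivalent.*

(a) *The norm is smooth at zeros.*

(b) *For each reflection, every strictly feasible problem with a continuous accretive mapping is solvable.*

(c) *For each reflection, every accretive matrix satisfies the hypotheses of Theorem 2.2.*

(d) *For each reflection, every feasible problem with an affine accretive mapping is solvable.*

**Proof.** Theorem 2.2 shows that (c) implies (d), and Example 2.5 shows that each of (b) and (d) implies (a). Now assume (a). This property is shared by all reflections, so it is enough to consider the given norm.

To prove (b), let $u\ge0$ and $Fu>0$. If there is no solution, Theorem 2.1 provides points $x^k\ge0$ with $\|x^k\|\to\infty$ at which (3) fails. Hence $(w^k,Fu)\le0$ for $w^k\in J(x^k-u)$. Along a subsequence, $(x^k-u)/\|x^k-u\|\to v\ge0$ and $w^k\to w\in J(v)$. By Lemma 2.4, $w\ge0$. Since $w\ne0$, we obtain $(w,Fu)>0$, a contradiction.

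To prove (c), let $A$ be accretive. Hypothesis (a) of Theorem 2.2 follows from Lemma 2.4. Let $x$ be as in hypothesis (b), and consider the cone

$$Q=\{d: d_i\le0\text{ whenever }(Ax)_i>0\}.$$

Take $d\in Q$, a small $t>0$ and $w^t\in J(x+td)$. If $(Ax)_i>0$, then $x_i=0$ and therefore $w^t_i\le0$. Thus $(w^t,Ax)\le0$, and accretivity gives $(w^t,Ad)\ge0$. Letting $t\to0$, we find a $w\in J(x)$ with $(A^Tw,d)\ge0$.

By the separation theorem, the compact convex set $A^TJ(x)$ therefore meets the dual cone of $Q$. That cone consists of the vectors $-D_1Ax$ with $D_1$ nonnegative and diagonal. Hence $A^Tw=-D_1Ax$ for some $w\in J(x)$, and Lemma 2.4 gives $w=D_2x\ne0$, as required.

The $l_p$ norms with $1<p\le\infty$ are smooth at zeros, and the $l_1$ norm is not. This agrees with Moré's P-function without a solution [10, Example 2.4], which is accretive in the $l_1$ norm.

## 3. Feasibility

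By Theorem 2.6, the linear problem does not distinguish the Euclidean norm from the maximum norm. For nonlinear problems the following property does.

**Definition 3.1.** A norm is *flat at zeros* if, whenever $\|v\|=1$ and $v_j=0$, there is an $\varepsilon>0$ such that

$$\|v+te_j\|=1\quad\text{for } |t|\le\varepsilon. \tag{5}$$

It is *uniformly flat at zeros* if one $\varepsilon$ serves for all such $v$ and $j$.

By convexity, (5) holds as soon as $\|v+ae_j\|\le1$ and $\|v-be_j\|\le1$ for some $a,b\ge\varepsilon$.

It follows that an absolute norm is flat at zeros if its unit ball is a union of boxes $\{x:|x|\le p\}$ with $p>0$. The converse is also true. If a unit vector $v$ has zero components, we obtain $p$ by averaging the vectors $|v|+\varepsilon e_j$ over those components; otherwise we take $p=|v|$.

**Example 3.2.** For any norm, any unit vector $v$ and any index $j$, the mapping

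$$Fx=x-\|x-e_j\|\,v \tag{6}$$

is accretive and Lipschitz continuous. It is feasible, since $Fe_j=e_j$. By (4), the solutions of (1) are exactly the vectors

$$x=tv_+,\quad\text{where } t>0\text{ and }\|v_+-t^{-1}e_j\|=1. \tag{7}$$

In particular, if $v\ge0$ and $v_j=0$, then a solution exists only if $\|v-be_j\|=1$ for some $b>0$.

We shall prove that, up to reflection, these mappings account for every failure of the feasibility theorem. The first step is the usual passage to a resolvent.

**Lemma 3.3.** *Assume that the norm is smooth at zeros and that $F$ is continuous and accretive. For each $y\in\mathbf R^n$, the complementarity problem for $x\mapsto x+Fx-y$ has exactly one solution $Ry$, and $R$ is nonexpansive.*

**Proof.** If $x\ge0$, $x\ne0$ and $w\in J(x)$, then

$$(w,x+Fx-y)\ge\|x\|-\|F0-y\|.$$

This is positive for large $x$, so Lemma 2.4 and Theorem 2.1 with $u=0$ give a solution.

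Let $x\ne x'$ be solutions for $y$ and $y'$, and put $a=x+Fx-y$ and $a'=x'+Fx'-y'$. Complementarity gives $(x_i-x_i')(a_i-a_i')\le0$ for all $i$. By Lemma 2.4, each $w\in J(x-x')$ then satisfies

$$0\ge(w,a-a')\ge\|x-x'\|-\|y-y'\|.$$

This proves both uniqueness and nonexpansiveness.

The next lemma is the main step. Its proof draws on two familiar ideas: invariant sets built from approximate fixed points that tend to infinity, as in Beardon [1], and the reduction of dimension by passing to a face of a cone, as in Borwein and Wolkowicz [2].

**Lemma 3.4.** *Assume that the norm is flat at zeros. Let $R:\mathbf R^n\to\mathbf R^n$ be nonexpansive and have a fixed point. Let $G:\mathbf R^n\to\mathbf R^n$ be bounded and continuous, and suppose that there is an $M$ such that, for each $j$, $g_j(x)=0$ whenever $|x_j|\ge M$. Then $x=R(x-Gx)$ for some $x$.*

**Proof.** After a translation and an increase of $M$, we may assume that $R0=0$. In $\mathbf R^{n+1}$ consider the cone

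$$C=\{(x,t):\|x\|\le t\},$$

and write $\alpha\preceq\beta$ if $\beta-\alpha\in C$. The mapping $\hat R(x,t)=(Rx,t)$ preserves this order and fixes the origin.

Call a subset $K$ of $C$ *hereditary* if $0\preceq\alpha\preceq\beta$ and $\beta\in K$ imply $\alpha\in K$. Call it *admissible* if it is convex, unbounded and hereditary, and $\hat RK\subset K$. The cone $C$ is admissible.

The closure of an admissible set $K$ is also admissible. Only heredity needs checking. Let $0\preceq\alpha\preceq\beta$ with $\beta\in\overline K$, and let $\pi$ lie in the relative interior of $K$. For $0<\delta<1$,

$$0\preceq(1-\delta)\alpha+\delta\pi\preceq(1-\delta)\beta+\delta\pi\in K,$$

and letting $\delta\to0$ gives $\alpha\in\overline K$.

We may therefore choose an admissible set $K$ of least dimension which is closed. It contains the origin; let $L$ be its linear span. Assuming that the lemma is false, we shall construct an admissible set in a proper subspace of $L$.

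For $k=1,2,\dots$, the section $K_k=\{x:(x,k)\in K\}$ is nonempty, compact and convex, and $R$ maps it into itself. Let $\Pi_k$ be the Euclidean projection onto $K_k$. By Brouwer's theorem there is an $x^k\in K_k$ with

$$x^k=R\,\Pi_ky^k,\qquad y^k=x^k-Gx^k.$$

By our assumption $y^k\notin K_k$. Thus

$$\xi_k=(x^k,k)\in K,\qquad \zeta_k=(y^k,k)\notin K.$$

Pass to a subsequence along which $x^k/k\to v$, and put $\omega=(v,1)$. In the rest of the proof $k$ is a sufficiently large index of this subsequence. For each $r>0$, the points $(r/k)\xi_k$ lie in $K$ and converge to $r\omega$. Hence $K$ contains the ray through $\omega$. Since $K$ is closed and convex, $\omega$ is a direction of recession: $K+r\omega\subset K$ for all $r\ge0$ [12, Theorem 8.3].

We now use flatness. If $v_j\ne0$, then $|x^k_j|\to\infty$, and so $g_j(x^k)=0$. Thus the bounded sequence $Gx^k$ lies in the span $Z$ of those $e_j$ for which $v_j=0$. Since $\|v\|\le1$, flatness and convexity show that the unit ball contains a neighborhood of $v$ in $v+Z$. Consequently there is an $s>0$, independent of $k$, such that

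$$\beta_k^\pm=(sv\pm Gx^k,\,s)\in C.$$

As $\beta_k^++\beta_k^-=2s\omega$, heredity shows that $K$ contains the rays through $\beta_k^+$ and $\beta_k^-$. These vectors are therefore also directions of recession of $K$.

This has two consequences. First, $\zeta_k=\xi_k+s\omega-\beta_k^+$. Hence $\zeta_k\in L$ and $\zeta_k\preceq\xi_k+s\omega\in K$. Since $\zeta_k\notin K$, heredity forces $\zeta_k\notin C$. By separation within $L$, there is an $\eta_k\in L$ of Euclidean length one such that

$$(\eta_k,\zeta_k)<0,\qquad(\eta_k,\alpha)\ge0\quad\text{for all }\alpha\in C\cap L. \tag{8}$$

Passing to a further subsequence, we may assume that $\eta_k\to\eta\in L$, where $\eta\ne0$.

Second, $K$ contains the point

$$(1-s/k)\,\xi_k+\beta_k^-=\bigl(y^k+s(v-x^k/k),\ k\bigr).$$

Thus the distance from $y^k$ to $K_k$ tends to zero. Since $R$ is nonexpansive,

$$\hat R\zeta_k-\xi_k\to0. \tag{9}$$

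Now let $K'$ be the set of all $\alpha\in K$ for which there are $\alpha_k\in K$ with

$$\alpha\preceq\alpha_k,\qquad \alpha_k-\xi_k\to0. \tag{10}$$

This set is convex and hereditary. It is unbounded, since for $\alpha=r\omega$ we may take $\alpha_k=(1-r/k)\xi_k+r\omega$.

Given $\alpha\in K'$ and $\alpha_k$ as in (10), define

$$\gamma_k=(1-s/k)\,\alpha_k+(s/k)\,\alpha+\beta_k^-.$$

Then $\gamma_k\in K$, because $K$ is convex and $\beta_k^-$ is a direction of recession. Also $\gamma_k-\alpha=(1-s/k)(\alpha_k-\alpha)+\beta_k^-\in C$. Since $\alpha_k/k\to\omega$ and $\beta_k^-=s\omega+\zeta_k-\xi_k$, we conclude that

$$\alpha\preceq\gamma_k,\qquad\gamma_k-\zeta_k\to0. \tag{11}$$

By (9) and (11), $\hat R\alpha\preceq\hat R\gamma_k\in K$ and $\hat R\gamma_k-\xi_k\to0$. Hence $\hat R\alpha\in K'$, and $K'$ is admissible. On the other hand, (8) and (11) give

$$0\le(\eta_k,\alpha)\le(\eta_k,\gamma_k)\le(\eta_k,\gamma_k-\zeta_k)\to0.$$

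Thus $(\eta,\alpha)=0$ for every $\alpha\in K'$, and $K'$ lies in a proper subspace of $L$. This contradicts the choice of $K$.

We can now prove the main result.

**Theorem 3.5.** *For any norm on $\mathbf R^n$ the following are equivalent.*

(a) *The norm is flat at zeros.*

(b) *For each reflection, every feasible problem with a continuous accretive mapping is solvable.*

*In particular, for an absolute norm, feasibility implies solvability for all continuous accretive mappings if and only if the unit ball is a union of boxes $\{x:|x|\le p\}$ with $p>0$.*

**Proof.** Assume (b), and let $\|v\|=1$ and $v_j=0$. We can reflect $v$ into $\mathbf R^n_+$ with either choice of sign in coordinate $j$. Applying Example 3.2 for both choices, we find $a,b>0$ with $\|v+ae_j\|=\|v-be_j\|=1$. This gives (5).

Now assume (a). Again it is enough to consider the given norm, which is in particular smooth at zeros. Let $F$ be continuous and accretive, with $u\ge0$ and $Fu\ge0$. Define $G$ by

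$$g_j(x)=f_j(u)\,\max\{0,\min\{1,\ u_j+1-|x_j|\}\}.$$

Then $G$ satisfies the hypotheses of Lemma 3.4, and $Gu=Fu$. On $\mathbf R^n_+$, each $g_j$ is a nonincreasing function of $x_j$ alone. By Lemma 2.4, $F-G$ is therefore accretive.

Let $R$ be the mapping which Lemma 3.3 associates with $F-G$. Since $(F-G)u=0$, we have $Ru=u$. Lemma 3.4 now gives an $x^*$ with $x^*=R(x^*-Gx^*)$. By the definition of $R$, the vectors $x^*$ and

$$x^*+(F-G)x^*-(x^*-Gx^*)=Fx^*$$

are nonnegative and orthogonal, so $x^*$ solves (1).

Among the $l_p$ norms, only the maximum norm is flat at zeros. Nevertheless, there are many flat norms. If $B$ is the unit ball of an absolute norm and $\delta>0$, then $B+[-\delta,\delta]^n$ is a union of boxes with $p\ge\delta e$, so its norm is uniformly flat at zeros. Thus the question raised by Moré for the Euclidean norm has an affirmative answer for norms arbitrarily close to it.

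## 4. Bounds on solutions

For the maximum norm, the proof in [10] also yields a solution with $\|x^*\|_\infty\le2\|u\|_\infty$. The next result shows exactly when a bound of this kind exists. Its sufficiency part follows Moré's argument.

**Theorem 4.1.** *For any norm on $\mathbf R^n$ the following are equivalent.*

(a) *The norm is uniformly flat at zeros.*

(b) *For each reflection and each $u\ge0$, there is a bounded set which contains a solution of (1) for every continuous accretive $F$ with $Fu\ge0$.*

*Moreover, if $\varepsilon$ is a uniform constant in (5), and $\kappa>0$ satisfies $\|x\|\ge\kappa\|x\|_\infty$ for all $x$, then each such $F$ has a solution with*

$$\|x^*\|_\infty\le\Bigl(1+\frac1{\kappa\varepsilon}\Bigr)\|u\|_\infty. \tag{12}$$

**Proof.** Assume (b). There are finitely many reflections and indices $j$, so all the problems of Example 3.2 with $v\ge0$ have solutions of norm at most one constant $c$. By (7), the numbers $a,b$ in the proof of Theorem 3.5 may then be taken to be at least $1/c$. This proves (a).

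Assume (a). We first show that $w_j=0$ if $w\in J(d)$ and $|d_j|<\varepsilon\|d\|$. Let $\|d\|=1$ and $v=d-d_je_j$. By Lemma 2.4, $\|v\|\le1$, so $v$ is a convex combination of unit vectors with zero $j$th component. Hence the unit ball contains the segment with endpoints $v\pm\varepsilon e_j$. The function $(w,\cdot)$ attains its maximum over this segment at the interior point $d$, and therefore $w_j=0$.

Let $r$ exceed the right side of (12), and let $x\ge0$ with $\|x\|_\infty=r$. Then $\varepsilon\|x-u\|>\|u\|_\infty$, while each negative component of $x-u$ is at most $\|u\|_\infty$ in absolute value. Together with Lemma 2.4, this shows that every $w\in J(x-u)$ is nonnegative. Hence $(w,Fu+\delta e)>0$ for $\delta>0$, and by Theorem 2.1 the problem for $F+\delta e$ has a solution of maximum norm at most $r$. Let $\delta$ decrease to zero and $r$ to the right side of (12). Any limit point of these solutions satisfies (1) and (12).

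In the plane only four unit vectors have a zero component, so flatness at zeros is always uniform. In higher dimensions it is not.

**Example 4.2.** Let $n\ge3$, and set

$$p(0)=(1,3,1,1,\dots,1),\qquad p(\tau)=(1+\tau,\ 3-\tau-\tau^2,\ \tau,\ 1,\dots,1)\quad(0<\tau\le1),$$

where the components after the third are omitted if $n=3$. Let $B$ be the convex hull of the boxes $B_\tau=\{x:|x|\le p(\tau)\}$, $0\le\tau\le1$. Their union is compact, because the limit of $p(\tau)$ as $\tau\to0$ lies in $B_0$. Hence $B$ is the unit ball of an absolute norm. Each point of $B$ lies in a finite convex combination of the boxes $B_\tau$, which is again a box with $p>0$. Thus the norm is flat at zeros, and by Theorem 3.5 every feasible problem with a continuous accretive mapping is solvable.

For $0<\tau\le1$, put $v(\tau)=(1+\tau,\,3-\tau-\tau^2,\,0,\dots,0)$. The maximum of the linear function $(1+2\tau)x_1+x_2$ on $B_\sigma$ is

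$$4+2\tau+\tau^2-(\sigma-\tau)^2.$$

Therefore all its maximizers on $B$ lie in $B_\tau$, and $v(\tau)$ is one of them. It follows that

$$\|v(\tau)-be_3\|=1\quad\text{if and only if}\quad|b|\le\tau. \tag{13}$$

By (7) and (13), the problem for

$$F_\tau x=x-\|x-e_3\|\,v(\tau)$$

has the solution set $\{tv(\tau):t\ge1/\tau\}$. All these mappings are accretive with Lipschitz constant at most 2, and all satisfy $F_\tau e_3=e_3$. Yet the least norm of a solution is $1/\tau$, which is arbitrarily large.

This example also shows why Theorem 3.5 needs a different kind of proof. The arguments for Theorems 3.2 and 3.4 of [10], and those above for Theorems 2.6(b) and 4.1, use (2) only with $y=u$. With the norm of Example 4.2, consider

$$Fx=x-\|x-e_3\|\;v\Bigl(\frac1{1+\|x-e_3\|}\Bigr).$$

This mapping is continuous, $u=e_3$ is feasible, and (2) holds for $y=u$ and every $x\ne u$. By (4), a solution would have the form $x=tv(\tau)$, with $t=\|x-e_3\|>0$ and $\tau=1/(1+t)$. Then (13) would give $1/t\le1/(1+t)$, which is impossible. Thus comparison with the feasible point alone cannot prove Theorem 3.5.

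We have not characterized the non-absolute norms for which feasibility implies solvability when reflections are left out. However, if $n\ge3$, no strictly convex norm has this property. To see this, let $v$ be the unique maximizer of $x_1$ on the unit ball, and take $j\ne1$ in (6). If a solution exists, then by (7) the vector $v_+-t^{-1}e_j$ is a unit vector with first component $v_1$, and so it equals $v$. Hence $v_+-v$ is a positive multiple of $e_j$, and this cannot hold for both $j=2$ and $j=3$.
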